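\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\pone}{\ensuremath{\mathcal{P}_1}}
\newcommand{\ptwo}{\ensuremath{\mathcal{P}_2}}
\newcommand{\TP}{\mathsf{TP}}
\newcommand{\Dir}{\mathsf{Dir}}
\newcommand{\Fix}{\mathsf{Fix}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mach}{\mathcal{A}}
\newcommand{\DTIME}{\mathrm{DTIME}}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\renewcommand{\arraystretch}{1.3}
\title{Additive Approximation of Multi-Dimension Fixed Window Games Takes Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study two-player games with multi-dimension fixed window mean-payoff objectives. Chatterjee, Doyen, Randour and Raskin proved that solving them exactly is EXPTIME-complete. We determine the cost of solving them up to an additive error $\eps W$ in the threshold, where $W$ is the largest absolute weight and the window size is not relaxed. For every fixed $\eps\le 10^{-6}$, the deterministic time complexity on inputs of length $N$ is $N^{\Theta(\eps^{-3}\log N)}$, with absolute constants in the exponent. The lower bound uses no complexity assumption, and the problem is complete for $\DTIME(n^{O(\log n)})$. For synchronous windows, which must close in all dimensions at once, completeness still holds, but the factor $\eps^{-3}$ drops to between $\eps^{-2}$ and $\eps^{-2}\log(1/\eps)$. In both cases, a player who can win exactly can win up to a fixed error with polylogarithmically many bits of memory.
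\end{abstract}

\section{Introduction}

\noindent{\bf Window games.}
In a multi-dimension game, two players move a token along the edges of a finite graph, and each edge carries a vector of $k$ integer weights. Mean-payoff objectives constrain the averages of these weights in the limit. The \emph{fixed window} objectives of Chatterjee, Doyen, Randour and Raskin~\cite{CDRR} add a deadline $l$: from each position and in each dimension, the average must reach the threshold within $l$ steps. Different dimensions may do so at different times, so we call these objectives \emph{asynchronous}. The \emph{synchronous} variant, in which they must do so together, is left as future work in~\cite{CDRR}, because the inductive property behind the algorithms of that paper fails for it.

\smallskip\noindent{\bf Approximation.}
Windows were proposed both for their timing guarantees and for their tractability. With one dimension and a window of polynomial size, the winner can be found in polynomial time. With several dimensions the problem is EXPTIME-complete, it is PSPACE-hard for polynomial windows, and winning strategies need exponentially many memory states~\cite{CDRR}.

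These lower bounds depend on exact thresholds: in the reductions, a deficit of one unit over a long window decides the winner. We ask how much of the difficulty remains if the deadline is kept but the average may miss the threshold by $\eps W$, where $W$ is the largest absolute weight. The \emph{$\eps$-gap problem} is to accept if player~1 wins for threshold $0$, and to reject if he does not win even for threshold $-\eps W$. Up to constant factors in $\eps$, this is the problem of approximating the value of the game.

\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|}
\hline
 & asynchronous & synchronous\\
\hline\hline
~time, upper bound~ & $N^{O(\eps^{-3}\log N)}$ & ~$N^{O(\eps^{-2}\log(1/\eps)\log N)}$~\\
\hline
~time, lower bound~ & ~$N^{\Omega(\eps^{-3}\log N)}$~ & $N^{\Omega(\eps^{-2}\log N)}$\\
\hline
~complete for~ & \multicolumn{2}{c|}{$\DTIME(n^{O(\log n)})$}\\
\hline
~memory bits, sufficient~ & \multicolumn{2}{c|}{$O(\eps^{-3}\log^5 N)$}\\
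\hline
~memory bits, necessary~ & $\Omega(\eps^{-3}\log^2 N)$ & $\Omega(\eps^{-2}\log^2 N)$\\
\hline
\end{tabular}
\vspace{2mm}
\caption{Results for fixed $\eps\le10^{-6}$ and large input length $N$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Memory refers to winning for threshold $-\eps W$ in games that can be won for threshold $0$. Hidden constants do not depend on $\eps$.}
\label{tab}
\end{table}

\smallskip\noindent{\bf Our contributions.}
The results are collected in Table~\ref{tab}. They hold for both the direct and the prefix-independent objectives. Weights and window size are written in binary, and $k$ is part of the input.
\begin{enumerate}
\item \emph{Algorithms.} The asynchronous $\eps$-gap problem is solvable in deterministic time $(N/\eps)^{O(\eps^{-3}\log 2k)}$. For synchronous windows, the exponent can be taken to be $O(\eps^{-2}\log(1/\eps)\log(k/\eps))$.
\item \emph{Unconditional lower bounds.} For each fixed $\eps\le 10^{-6}$, both problems are complete for $\DTIME(n^{O(\log n)})$, so neither has a polynomial-time approximation scheme. In terms of $N$ and $\eps$, the asynchronous exponent is optimal up to an absolute constant, and the synchronous one up to a factor $O(\log(1/\eps))$. Hence, for small enough $\eps$, asynchronous windows are strictly harder to approximate than synchronous ones.
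\item \emph{Memory.} If player~1 wins for threshold $0$, then he wins for threshold $-\eps W$ with $O(\eps^{-3}\log^5(N/\eps))$ bits of memory. For $\eps\le10^{-6}$, polynomially many memory states do not suffice in general.
\end{enumerate}

The cubic exponent has a short explanation. Estimating $k$ averages within $\eps$ takes a sample of about $\eps^{-2}\log k$ edges. A window consists of about $1/\eps$ blocks of length $\eps l$, and each block may determine, dimension by dimension, whether a deadline is postponed by $\eps l$ steps. Our algorithm keeps one sample per block. Our lower bound shows that a game can store independent data in all these blocks and compute with it.

\smallskip\noindent{\bf Related work.}
The closest work is~\cite{CDRR}. Window objectives have since been combined with other objectives~\cite{BHR}, and studied under partial observation~\cite{HPR} and in stochastic models~\cite{BDOR,DGG}. We know of no earlier approximation scheme, or hardness of approximation, for multi-dimension fixed window games.

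Small samples give quasi-polynomial approximation schemes for Nash equilibria~\cite{LMM} and free games~\cite{AIM}. The corresponding lower bounds rely on exponential time hypotheses~\cite{AIM,BKW,Rub}; see~\cite{Gol} for a recent study. Ours follows from alternation~\cite{CKS} and the time hierarchy theorem~\cite{HS}, a route taken for exact pebble games in~\cite{AIK}.

Several of our tools are known. Lemma~\ref{lem:cap} is a quantitative form of the hyperplane argument of Chatterjee and Velner~\cite{CV}, using multiplicative weights~\cite{FS}. Lemma~\ref{lem:sample} is the robustness of sampling against adaptive adversaries, due to Ben-Eliezer and Yogev~\cite{BY}. Our monitors play the role that separating automata play for parity games~\cite{CJKLS,BC}. They borrow geometric block lengths~\cite{DGIM} and the merge-and-reduce method~\cite{BCEG} from streaming algorithms. The lower bound uses the fourth moment method~\cite{Ber} and the row and column structure of product codes, familiar from local testing~\cite{BS}.

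\section{Preliminaries}

\noindent{\bf Games and strategies.}
A \emph{game} is a tuple $G=(S_1,S_2,E,k,w)$. The finite set of states $S=S_1\uplus S_2$ is divided between players \pone{} and \ptwo{}. Every state has an outgoing edge in $E\subseteq S\times S$, and $w\colon E\to\mathbb{Z}^k$ is the weight function. Let $W\ge1$ be the largest absolute value of a weight. Starting from a given initial state, the owner of the current state repeatedly chooses an edge. This produces a \emph{play} $e_1e_2\dots$. A \emph{strategy} makes these choices as a function of the history, and it \emph{wins} an objective, that is, a set of plays, if all plays consistent with it belong to that set. It \emph{uses $x$ bits} if it is implemented by a Moore machine with at most $2^x$ states. Logarithms are binary.

\smallskip\noindent{\bf Objectives.}
For a position $j\ge0$ and a length $i\ge 1$, let $\TP(j,i)=w(e_{j+1})+\dots+w(e_{j+i})$. We divide the dimensions into \emph{groups}: $k$ singletons in the asynchronous case, and a single group in the synchronous case. For $v\in\mathbb{Q}$ and $l\ge1$, position $j$ is \emph{$(v,l)$-good} if for every group $D$ there is a length $1\le i\le l$ such that
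\[
\TP(j,i)_t\ge v\cdot i\qquad\text{for all }t\in D .
\]
The direct objective $\Dir(v,l)$ requires all positions to be $(v,l)$-good. The prefix-independent objective $\Fix(v,l)$ allows finitely many exceptions. The asynchronous versions are the objectives $\mathsf{DirFixWMP}$ and $\mathsf{FixWMP}$ of~\cite{CDRR}. Of the four variants, synchronous $\Dir$ is the strongest and asynchronous $\Fix$ is the weakest.

\smallskip\noindent{\bf Gap problem.}
Fix a variant and $0<\eps\le1/2$. An input consists of a game, an initial state and a window size $l$, with numbers in binary. Its length is $N$. An algorithm solves the \emph{$\eps$-gap problem} if it accepts whenever \pone{} wins for $(0,l)$, and accepts only if \pone{} wins for $(-\eps W,l)$. The problem is \emph{hard} for a class if each language in the class has a polynomial-time reduction that maps members to inputs that must be accepted, and non-members to inputs that must be rejected. It is \emph{complete} if it is also solvable within the time bound of the class.

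The \emph{value} is the supremum of the thresholds $v$ for which \pone{} wins. By shifting the weights, $O(1/\eps)$ instances of the gap problem determine the value within $O(\eps W)$. Conversely, an estimate of the value within $\eps W/3$ solves the gap problem.

\section{Long and Short Windows}
\label{sec:windows}

An error in the threshold allows two simplifications: very large window sizes can be capped, and very short windows can be ignored. Here and in Sect.~\ref{sec:algo} we divide all weights by $W$. Weights are thus rationals in $[-1,1]$, and the relaxed threshold is $-\eps$. By decreasing $\eps$ we may assume that $1/\eps$ is an integer.

\smallskip\noindent{\bf Capping the window size.}
In the next proof, \pone{} repeatedly plays a one-dimension mean-payoff game in which the dimensions that lag behind count more.

\begin{lemma}
\label{lem:cap}
There is an explicit $L=O(|S|\,\eps^{-4}\log 2k)$ such that, if \pone{} wins asynchronous $\Fix(0,l)$ for some $l$, then he wins synchronous $\Dir(-\eps,L)$.
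\end{lemma}

\begin{proof}
In each dimension, a play in $\Fix(0,l)$ has a suffix that splits into segments of length at most $l$ and non-negative sum. So the lower limit of its averages is non-negative in every dimension. Let $U$ be the set of states from which \pone{} can enforce this mean-payoff property. It contains the initial state. The property is prefix-independent, so \ptwo{} cannot leave $U$ and winning strategies stay in $U$.

Let $\lambda$ be a probability vector on the dimensions. From each state of the subgame on $U$, player \pone{} wins the one-dimension mean-payoff game with weights $\lambda\cdot w$ and threshold $0$. He does so with a memoryless strategy~\cite{EM}. All cycles reachable under this strategy are non-negative. Removing cycles shows that every finite path consistent with it has $(\lambda\cdot w)$-sum at least $-|S|$.

Put $\theta=\eps/4$, $h=\lceil |S|/\theta\rceil$ and $K=\lceil\theta^{-2}\log 2k\rceil$. Player \pone{} plays in \emph{epochs} of $K$ \emph{phases}, each of $h$ edges. Let $x$ be the sum of the average weight vectors of the completed phases of the current epoch, and let $\Phi=\sum_t e^{-\theta x_t}$. In the next phase he uses the strategy for $\lambda_t=e^{-\theta x_t}/\Phi$. The average $y\in[-1,1]^k$ of that phase satisfies $\lambda\cdot y\ge-\theta$. Hence $\Phi$ is multiplied by
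\[
\sum_t\lambda_te^{-\theta y_t}\le 1-\theta\,\lambda\cdot y+\theta^2\le e^{2\theta^2}.
\]
At the end of the epoch, $e^{-\theta x_t}\le ke^{2\theta^2K}$, which gives $x_t\ge-3\theta K$. So each epoch has average at least $-3\theta$ in every dimension.

Let $L=\lceil2/\theta\rceil hK$. An infix of length $L$ consists of whole epochs and fewer than $2hK\le\theta L$ other edges. Its sum is therefore at least $-4\theta L=-\eps L$ in every dimension.
\end{proof}

Take $L$ from Lemma~\ref{lem:cap} for $\eps/2$. If $l>L$, replace $(w,l,\eps)$ by $((w+\eps/2)/2,\,L,\,\eps/4)$. A win for threshold $0$ in the old instance gives one in the new instance, by the lemma. A strategy that wins for the relaxed threshold in the new instance wins for $(-\eps,L)$, hence for $(-\eps,l)$, in the old one. In the upper bounds we may therefore assume
\begin{equation}
\label{eq:cap}
l\le (N/\eps)^{O(1)} .
\end{equation}

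\smallskip\noindent{\bf Ignoring short windows.}
A sparse sample says nothing about a short infix. However, short windows of non-negative sum can be concatenated into a long one, and this works equally well in the synchronous case. Put
\[
\eta=\eps/10,\qquad b=\lceil\eta l\rceil,\qquad d=\lceil\eta b\rceil,\qquad I=\{b,\dots,l+b-1\}.
\]
Suppose that, for a position $j$, we have estimates satisfying
\begin{equation}
\label{eq:est}
\|\widehat{\TP}(j,i)-\TP(j,i)\|_\infty\le4\eta i\qquad\text{for all } i\in I .
\end{equation}
We say that $j$ \emph{passes} if for every group $D$ there is $i\in I$ such that $\widehat{\TP}(j,i)_t\ge-4\eta i$ for all $t\in D$.

\begin{lemma}
\label{lem:pass}
Assume~\eqref{eq:est}. (a) If all positions $j'\ge j$ are $(0,l)$-good, then $j$ passes. (b) If $j$ passes, then the positions $j,\dots,j+d-1$ are $(-\eps,l)$-good.
\end{lemma}

\begin{proof}
Fix a group $D$. For (a), start at $j$ and concatenate windows of length at most $l$ whose sums are non-negative on $D$. Stop when the total length $i$ is first at least $b$. Then $i\in I$ and $\TP(j,i)$ is non-negative on $D$, so~\eqref{eq:est} gives the claim.

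For (b), take $i\in I$ with $\TP(j,i)_t\ge-8\eta i$ for all $t\in D$. Let $j\le j'<j+d$ and $i'=\min(l,\,j+i-j')$. We have $j'-j<\eta b\le\eta i$, and if $i>l$ then $i-l<\eta l<\eta i$. So the infix of length $i'$ at $j'$ is obtained from the infix of length $i$ at $j$ by deleting at most $\eta i$ edges. As $i'\ge 0.9\,i$, we get $\TP(j',i')_t\ge-9\eta i\ge-\eps i'$ for all $t\in D$.
\end{proof}

\section{Approximating Window Games}

We give the algorithms in Sect.~\ref{sec:algo} and the lower bounds in Sect.~\ref{sec:lower}.

\subsection{Algorithms}
\label{sec:algo}

The plan is to replace the recent history by a random sample. Along an infinite play some samples will be misleading, so the resulting infinite stochastic game is of no direct use. We use sampling only to define a predecessor operator over a bounded horizon, and we round its probabilities to $0$ or $1$. Errors then do not accumulate, and the algorithm is deterministic.

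\smallskip\noindent{\bf Samples.}
Fix an integer $z$. For a block of $\beta$ consecutive edges, let $p=\min(1,z/\beta)$. A \emph{sample} is a subset of these edges, recorded with their positions in the block. It estimates the sum of a prefix of the block by $1/p$ times the sum of the sampled weights in that prefix. The sample is \emph{faithful} if it has at most $2z$ edges and all these estimates have error at most $\eta\beta$ in every dimension.

\begin{lemma}
\label{lem:sample}
Suppose that each edge of a block, after it is chosen, is sampled with probability $p$ by a fresh coin. Edges may depend on earlier coins. The sample is faithful with probability at least $1-2(k+1)e^{-\eta^2z/4}$.
\end{lemma}

\begin{proof}
The case $p=1$ is trivial, so let $p\beta=z$. Add a dimension of constant weight $1$. Accuracy in this dimension bounds the sample size by $(1+\eta)z\le2z$. Let $\xi_j\in\{0,1\}$ be the $j$-th coin, fix a dimension $t$, and put $Y_i=\sum_{j\le i}(\xi_j-p)w(e_j)_t$. We need $|Y_i|\le\eta z$ for all $i\le\beta$.

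The increments of $Y$ lie in $[-1,1]$, and have conditional mean $0$ and conditional variance at most $p$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp(\lambda Y_i-\lambda^2pi)$ is a non-negative supermartingale for $\lambda=\pm\eta/2$. If $|Y_i|>\eta z$ for some $i\le\beta$, then one of these two processes exceeds $e^{\eta^2z/4}$. By the maximal inequality this has probability at most $2e^{-\eta^2z/4}$. A union bound over $t$ ends the proof.
\end{proof}

Cut a play into blocks of length $\beta$, each with a faithful sample. An infix of length $i$ meets at most $i/\beta+2$ blocks. Its sum is a signed sum of two prefix sums of the first block and one prefix sum of each later block. If $i\ge\beta$, the resulting estimate has error at most
\begin{equation}
\label{eq:infix}
(i/\beta+3)\,\eta\beta\le4\eta i ,
\end{equation}
as required in~\eqref{eq:est}.

\smallskip\noindent{\bf Monitors.}
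We sample on \emph{levels} $h=0,\dots,H$. Level $h$ cuts the play into blocks of length $b_h=2^hb$, and a block of level $H$ is called a \emph{period}. A \emph{marking} gives every edge one bit per level, and so defines a sample of every block. It is \emph{faithful} if all these samples are. We set
\[
z=\big\lceil4\eta^{-2}\log\big(12\cdot2^H(k+1)\big)\big\rceil .
\]
A period contains fewer than $2^{H+1}$ blocks. By Lemma~\ref{lem:sample}, random marking of one period is faithful with probability at least $2/3$, however the players behave. In particular, every period has a faithful marking.

A \emph{monitor} is a deterministic finite automaton that reads marked edges. Some of its non-initial states are alarm states, and it \emph{raises an alarm} when it is in such a state at the end of a period. It is \emph{correct} if, on every faithfully marked play,
\begin{gather*}
\Dir(0,l)\ \Rightarrow\ \text{no alarm}\ \Rightarrow\ \Dir(-\eps,l),\\
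\Fix(0,l)\ \Rightarrow\ \text{finitely many alarms}\ \Rightarrow\ \Fix(-\eps,l).
\end{gather*}

\begin{lemma}
\label{lem:solve}
Given a correct monitor with state set $Q$, the $\eps$-gap problems for $\Dir$ and $\Fix$ can be solved deterministically in time polynomial in $N$, $1/\eps$, $|Q|$ and $b_H$.
\end{lemma}

\begin{proof}
For $X\subseteq S\times Q$ we define three subsets of $S\times Q$, by considering one period played from a given pair.
\begin{itemize}
\item $\Pre_\forall(X)$: \pone{} can force a path for which every faithful marking leads to $X$.
\item $\Pre_\exists(X)$: \pone{} can force a path for which some faithful marking leads to $X$.
\item $\Pre(X)$: when each edge is marked at random after it is played, in view of both players, \pone{} can ensure ending in $X$ with probability at least $1/2$.
\end{itemize}
All three operators are monotone. We compute $\Pre(X)$ by backward induction on triples consisting of a time, a game state and a monitor state. The probabilities involved are rationals of polynomial length. We claim that
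\begin{equation}
\label{eq:sandwich}
\Pre_\forall(X)\subseteq\Pre(X)\subseteq\Pre_\exists(X).
\end{equation}
From $\Pre_\forall(X)$, player \pone{} ignores the coins and ends in $X$ with probability at least $2/3$. Outside $\Pre_\exists(X)$, determinacy of finite games lets \ptwo{} force a path for which no faithful marking leads to $X$. The probability of ending in $X$ is then at most $1/3$. This proves~\eqref{eq:sandwich}.

Let $F$ be the set of pairs whose monitor state is not an alarm state. For $\Dir$ and $\Fix$ respectively, the algorithm computes the fixed points
\[
\nu X.\,\big(F\cap\Pre(X)\big)\qquad\text{and}\qquad
\mu Y.\,\nu X.\,\big((F\cap\Pre(X))\cup\Pre(Y)\big),
\]
and accepts if the result contains the initial pair. This takes polynomially many evaluations of $\Pre$.

These are the usual formulas for safety and co-B\"uchi games. With $\Pre_\forall$ in place of $\Pre$, they give the winning region for ``no alarm'' and ``finitely many alarms'' in the game where \ptwo{} picks a faithful marking after each period. With $\Pre_\exists$, they give the winning region when \pone{} picks it. By~\eqref{eq:sandwich}, the computed set lies between these two regions. As the monitor is correct, a strategy that wins $G$ for threshold $0$ wins the first game, and a strategy that wins the second game yields one that wins $G$ for threshold $-\eps$.
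\end{proof}

It remains to build small monitors. In the synchronous case, one bit records that a window has closed, so old parts of the history are needed only at coarse resolution. The same record would take $k$ bits in the asynchronous case, and there we keep all fine samples instead.

\begin{lemma}
\label{lem:monitor}
Under assumption~\eqref{eq:cap}, a correct monitor with $b_H\le 2l$ can be constructed
\begin{enumerate}
\item[(a)] in time $(N/\eps)^{O(\eps^{-3}\log 2k)}$, for both kinds of windows;
\item[(b)] in time $(N/\eps)^{O(\eps^{-2}\log(1/\eps)\log(k/\eps))}$, for synchronous windows.
\end{enumerate}
\end{lemma}

\begin{proof}
Both monitors truncate each sample to $2z$ edges, which has no effect on faithful markings. A sample then takes $O(z\log(N/\eps))$ bits. Their clocks take $O(\log(N/\eps))$ bits. Transitions and alarms will be computable in time polynomial in $N/\eps$, so it suffices to count bits.

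(a) Take $H=0$ and $B=\lceil l/b\rceil+2=O(1/\eps)$. The monitor stores the samples of the last $B$ blocks. Once $B$ blocks have been read, it does the following at the end of each block. For each of the $b$ positions $j$ at which an edge of the oldest stored block starts, it computes $\widehat{\TP}(j,i)$ for all $i\in I$. The stored blocks cover these infixes, and~\eqref{eq:infix} gives~\eqref{eq:est}. It raises an alarm if some such $j$ does not pass. Every position is examined exactly once, so correctness follows from Lemma~\ref{lem:pass}. Finally, $zB=O(\eps^{-3}\log2k)$.

(b) Let $H$ be least with $b_H\ge l$. Then $b_H\le2l$ and $2^H=O(1/\eps)$. Each $i\in I$ has a level $h\le H$ with $b_h\le i<2b_h$, and we define $\widehat{\TP}(j,i)$ from the samples of that level. It satisfies~\eqref{eq:est} by~\eqref{eq:infix}, and it involves at most three blocks.

The monitor stores the last three samples of each level. It also stores a flag for each multiple $j$ of $d$ among the last $4b_H$ positions. When a block of level $h$ ends, it evaluates the level-$h$ estimates of all infixes that start at such a $j$ and end in this block. It sets the flag of $j$ if one of them satisfies $\widehat{\TP}(j,i)_t\ge-4\eta i$ for all $t$. From time $j+3b_H$ on, the flag says whether $j$ passes. When a period ends at time $\tau$, the monitor raises an alarm if some multiple $j\ge0$ of $d$ with $\tau-4b_H<j\le\tau-3b_H$ is not flagged.

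Every multiple of $d$ is examined exactly once, so Lemma~\ref{lem:pass} gives correctness. There are $O(b_H/d)=O(\eps^{-2})$ flags, and $z(H+1)=O(\eps^{-2}\log(1/\eps)\log(k/\eps))$.
\end{proof}

\smallskip\noindent{\bf Memory.}
The strategy obtained in Lemma~\ref{lem:solve} remembers a whole period before it picks a marking. To save memory we summarize each block deterministically while it is played.

\begin{lemma}
\label{lem:memory}
In each of the four variants, if \pone{} wins for $(0,l)$, then he wins for $(-\eps,l)$ using $O(\eps^{-3}\log^5(N/\eps))$ bits.
\end{lemma}

\begin{proof}
Assume~\eqref{eq:cap} and consider a block of length $b$. An \emph{item} is a pair of a position $i\le b$ and an edge $e$. It stands for the vector in $[-1,1]^{kb}$ whose coordinate $(t,j)$ is $w(e)_t$ if $i\le j$, and $0$ otherwise. The sum of the items of the block lists all its prefix sums.

Let $\Lambda=\lceil\log2b\rceil$. By Hoeffding's inequality and a union bound, there is $z'=O(\Lambda^2\eta^{-2}\log(2kb))$ such that every multiset of $2z'$ items can be replaced by a multiset of $z'$ items while changing each coordinate of the average by at most $\eta/\Lambda$. Fix such a replacement rule.

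Each new edge creates a buffer of rank $0$ with $z'$ copies of its item. Whenever two buffers have equal rank, we merge them and apply the rule, obtaining a buffer of the next rank. A buffer of rank $h<\Lambda$ represents $2^h$ edges, and by induction its average is within $h\eta/\Lambda$ of theirs. So the at most $\Lambda$ buffers left at the end of the block estimate all prefix sums within $\eta b$. They take $O(\eps^{-2}\log^5(N/\eps))$ bits.

Use these summaries in place of the samples in Lemma~\ref{lem:monitor}(a). We get a deterministic automaton on unmarked plays that satisfies the implications of a correct monitor and has the claimed number of bits. In its product with $G$, player \pone{} wins the safety or co-B\"uchi objective on alarms. He therefore wins it with a memoryless strategy, which gives the required Moore machine.
\end{proof}

\smallskip\noindent{\bf Algorithms: summary.}
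Combining the reduction to~\eqref{eq:cap} with Lemmas~\ref{lem:solve}, \ref{lem:monitor} and~\ref{lem:memory}, and returning to integer weights, we obtain the following.

\begin{theorem}
\label{thm:upper}
Let $0<\eps\le1/2$. For both $\Dir$ and $\Fix$, the $\eps$-gap problem is solvable in deterministic time
\[
(N/\eps)^{O(\eps^{-3}\log 2k)}\ \text{ (asynchronous)},\qquad
(N/\eps)^{O(\eps^{-2}\log(1/\eps)\log(k/\eps))}\ \text{ (synchronous)}.
\]
If \pone{} wins for $(0,l)$, then he wins for $(-\eps W,l)$ using $O(\eps^{-3}\log^5(N/\eps))$ bits.
\end{theorem}

\subsection{Lower bounds}
\label{sec:lower}

We simulate alternating machines whose memory is far larger than the logarithm of the size of the game. Player \pone{} recites the memory in every round, and the window objective compares each recital with the previous one. Because of the gap, the comparison detects only changes to a constant fraction of the symbols. We therefore protect the memory by a code, and we must also prevent small changes from adding up over many rounds.

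\smallskip\noindent{\bf Bit machines.}
A \emph{bit machine} $\mach$ has $M$ binary cells with given initial contents, and a finite set of locations divided between the players. One location is initial and another is rejecting. Each location $p$ addresses one cell, and has for each bit $y$ a non-empty set $\Delta(p,y)$ of \emph{options} $(y',p')$. If the addressed cell contains $y$, the owner of $p$ picks an option, the cell is set to $y'$, and the machine moves to $p'$. Player \pone{} \emph{wins} $\mach$ if he can avoid the rejecting location forever. We write $|\mach|$ for the length of its description.

\smallskip\noindent{\bf Parameters.}
Let $R\ge1$ and $m\ge\max(R,2)$ be integers. The number $R$ will be proportional to $1/\eps$. Put
\[
q=m^2,\qquad u=Rm\le q,\qquad r=u^2=R^2q,\qquad\delta=1/4000 .
\]
The construction has two further parameters:
\[
(J,\varsigma)=(R,1)\ \text{ for asynchronous windows},\qquad (J,\varsigma)=(1,0)\ \text{ for synchronous windows}.
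\]
We set $T=(J+2)r$ and $l=3T$. We simulate a bit machine with $M\le JR^2q^2/4$ cells. All hidden constants below are absolute.

\smallskip\noindent{\bf Tests.}
An \emph{array} $a$ is a $u\times u$ matrix of symbols from $\Gamma=\{0,1\}^q$. We number its entries $1,\dots,r$. Two arrays are \emph{far} if they differ in more than $\delta r$ entries. A \emph{test} is a function $g\colon\{1,\dots,r\}\times\Gamma\to\{-2,\dots,2\}$, and we write $g(a)=\sum_ig(i,a_i)$. There are $2^{qr}$ arrays, but few tests are needed to separate all far pairs.

\begin{lemma}
\label{lem:tests}
One can construct in time $2^{O(q)}$ a set $\mathcal{T}$ of tests such that, for all far arrays $a,a'$, some $g\in\mathcal{T}$ satisfies $g(a)\le-\delta r/(3R)$ and $g(a')\ge\delta r/(3R)$.
\end{lemma}

\begin{proof}
Take a four-wise independent family of uniform sign functions $\chi\colon\{1,\dots,r\}\times\Gamma\to\{-1,1\}$. Such a family can be constructed in time polynomial in $r2^q$~\cite{ABI}, which is $2^{O(q)}$. Split the entries into $q$ parts of size $R^2$. For each $\chi$ and each choice of one sign per part, let $f(i,\cdot)$ be $\chi(i,\cdot)$ multiplied by the sign of the part containing $i$. For each such $f$ and each integer $\theta\in[-r,r]$, obtain $g$ by subtracting the sign of $\theta$ from $f$ on the first $|\theta|$ entries. Thus $g(a)=f(a)-\theta$. These $g$ form $\mathcal{T}$.

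Let $a,a'$ be far, and let them differ in $n_j\le R^2$ entries of part $j$. For random $\chi$, let $X_j$ be the sum of $\chi(i,a'_i)-\chi(i,a_i)$ over that part. It is a sum of $2n_j$ four-wise independent signs. So $\mathbb{E}X_j^2=2n_j$ and $\mathbb{E}X_j^4\le3(2n_j)^2$. For $n_j>0$, H\"older's inequality gives
\[
\mathbb{E}|X_j|\ge\frac{(\mathbb{E}X_j^2)^{3/2}}{(\mathbb{E}X_j^4)^{1/2}}\ge\sqrt{2n_j/3}\ge\frac{2n_j}{3R}.
\]
Hence some $\chi$ has $\sum_j|X_j|\ge2\delta r/(3R)$. Giving part $j$ the sign of $X_j$ yields $f(a')-f(a)\ge2\delta r/(3R)$. Both $f(a)$ and $f(a')$ have the parity of $r$, so we may take $\theta$ to be their midpoint.
\end{proof}

\smallskip\noindent{\bf Encoding the memory.}
Let $C\subseteq\mathbb{F}_2^u$ be a linear code of minimum distance at least $u/10$ and dimension $\kappa\ge u/2$. The Gilbert--Varshamov procedure finds one in time $2^{O(u)}$: add vectors at distance at least $u/10$ from the current code to its basis for as long as possible. The bound on $\kappa$ holds because a ball of radius $u/10$ has at most $2^{u/2}$ points. After permuting coordinates, $C$ has a basis $c_1,\dots,c_\kappa$ whose first $\kappa$ coordinates form the identity matrix.

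The memory is held in $J$ \emph{registers}, each containing an array. An array consists of $q$ binary $u\times u$ matrices, its \emph{layers}. A layer encodes bits $x_{\alpha\beta}$, for $\alpha,\beta\le\kappa$, as $\sum x_{\alpha\beta}\,c_\alpha c_\beta^{\top}$. All rows and columns of this matrix lie in $C$, and its entry $(\alpha,\beta)$ is $x_{\alpha\beta}$. As $Jq\kappa^2\ge M$, we can give each cell its own address, consisting of a register, a layer and a pair $(\alpha,\beta)$. Unused bits are $0$.

\smallskip\noindent{\bf The game graph.}
The game is played in \emph{rounds} of $T$ edges. A round consists of $r$ opening edges, one \emph{sweep} of $r$ edges for each register in turn, and $r$ closing edges. During a sweep, \pone{} names the entries of an array one at a time, by default row by row. This is the array \emph{read} from the register. The array \emph{written} to the register is the same, unless stated otherwise below.

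In the opening edges, \ptwo{} chooses one of three commands.
\begin{itemize}
\item \emph{Row check} of a layer of a register. All rows of this layer of the array read must lie in $C$.
\item \emph{Column check} of a layer of a register. This register is swept column by column, and all columns of this layer of the array read must lie in $C$.
\item \emph{Step}. Let $p$ be the current location. Still in the opening edges, \pone{} announces a bit $y$, and the owner of $p$ picks $(y',p')\in\Delta(p,y)$. Consider the register, layer and pair $(\alpha,\beta)$ addressed by $p$. In this layer of the array read, all rows and column $\beta$ must lie in $C$, and entry $(\alpha,\beta)$ must be $y$. If $y'\ne y$, the array written is obtained by adding $c_\alpha c_\beta^\top$ to this layer. The location becomes $p'$.
\end{itemize}
If a constraint is violated or the rejecting location is reached, the play moves to an absorbing \emph{sink}.

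In the closing edges, \ptwo{} either proceeds to the next round or issues a \emph{challenge}, consisting of a register and a test in $\mathcal{T}$. Player \pone{} answers a challenge with a \emph{side}, either $\mathsf{write}$ or $\mathsf{read}$. The round is then followed by a \emph{pause} of $4T$ edges, after which the game restarts. Opening and closing edges that carry no choice are padding.

The game starts, and restarts, at the initial location with round $0$. This round has no command and no challenge, and the graph fixes its arrays to be the encoding of the initial memory. Later rounds are numbered $1,2,\dots$ until the next restart.

\smallskip\noindent{\bf The weights.}
There is a dimension $(c,g,\rho,\mathit{side})$ for each register $c$, test $g\in\mathcal{T}$, residue $\rho$ modulo $3$, and side. This dimension begins a \emph{life} whenever the sweep of $c$ begins in a round whose number is congruent to $\rho$. Let $\gamma_1,\dots,\gamma_r$ be the following numbers, in the order of that sweep: the values $g(i,a_i)$ for the array written if the side is $\mathsf{write}$, and the values $-g(i,a_i)$ for the array read if it is $\mathsf{read}$. Their sum $\gamma$ is the \emph{score} of the life. In this dimension, the $i$-th edge of the life has weight
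\[
R(\gamma_i-3)\ \text{ if } i\le r,\qquad 3R\ \text{ if } r<i\le2r,\qquad -\varsigma\ \text{ if } i>2r .
\]
A life normally ends at the end of the following round or at the start of a pause, whichever comes first. Its length is then between $2r$ and $2T$.

The exception is that each challenge $(c,g)$ \emph{selects} one life of a dimension with this register and test. The answer $\mathsf{write}$ selects the $\mathsf{write}$ life begun in the previous round. The answer $\mathsf{read}$ selects the $\mathsf{read}$ life begun in the current round. The selected life continues into the pause until its length is exactly $l$.

Outside its lives, a dimension has weight $5R$. Consecutive lives of a dimension are separated by at least $T$ edges. The loop on the sink has weight $-5R$ in every dimension. Thus $W=5R$.

A state records the location, the choices made in the opening edges, the round number modulo $3$, whether it is round $0$, a clock, the last move, at most two partial rows or columns of a layer, and the challenge with its answer. These data determine the constraints and the weights. Since $u\le q$ and $R\le m$, the game can be constructed in time
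\begin{equation}
\label{eq:size}
(|\mach|\,2^q)^{O(1)} .
\end{equation}

Let $\sigma_i$ be the sum of the first $i$ weights of a life. We will use the following facts:
\begin{equation}
\label{eq:life}
\sigma_i\le-Ri\ \ (0\le i\le r),\qquad
\sigma_i=R\gamma-3R(2r-i)\ \ (r\le i\le2r),\qquad
\sigma_i=R\gamma-\varsigma(i-2r)\ \ (i\ge2r).
\end{equation}
So a non-negative score closes the first window of the life after $2r$ edges, and postpones the deadline by $2r$ steps. This is how a short sweep remains visible at the end of a window that is about $J$ times longer.

\begin{lemma}
\label{lem:complete}
If \pone{} wins $\mach$, then he wins $\Dir(0,l)$.
\end{lemma}

\begin{proof}
Player \pone{} always reads what was last written, announces the true bits, and follows a winning strategy of $\mach$ afresh after each restart. The sink is never reached. In a challenge, the two candidate lives have opposite scores, and he selects one with $\gamma\ge0$. Fix a dimension. Note that the first $r$ weights of a life sum to at least $-5Rr$.

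\emph{Asynchronous case.} A position whose next edge lies outside the lives is good, with length $1$. From a position in an unselected life, consider the window that ends $T$ edges after the life. Its length is at most $3T=l$. Its sum is at least $-5Rr-2T+5RT$, which is non-negative because $T\ge3r$.

Now consider the position after $i<l$ edges of a selected life. If $i<2r$, then $\sigma_{2r}\ge\sigma_i$ by~\eqref{eq:life} and $\gamma\ge0$. If $i\ge2r$, consider the window that ends $2r$ edges after the life. Its length is $l-i+2r\le l$. Its sum is at least $-l+10Rr$, which is non-negative because $l=3(R+2)r\le9Rr$.

\emph{Synchronous case.} Here $\varsigma=0$, $T=3r$ and $l=9r$. We show that every infix of length exactly $l$ has non-negative sum, so that the same length serves all dimensions. Each life that the infix meets contributes at least $-5Rr$. If it meets $n\ge2$ lives, then it has at least $3r(n-1)\ge rn$ edges of weight $5R$, which is enough. The same holds if it meets at most one life and has at least $r$ edges outside it. Otherwise it has more than $8r>2T$ edges in one life, which must be selected. That life contributes $\sigma_{i'}-\sigma_i$ with $i<r$ and $i'>2r$. This is non-negative, since $\sigma_i\le0\le R\gamma=\sigma_{i'}$.
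\end{proof}

For the converse, call a round \emph{faulty} if it leads to the sink, or if the array read from some register is far from the array written to it in the previous round. Fix a strategy of \pone{}. Call a history \emph{clean} if it is consistent with the strategy, ends at the beginning of a round $0$, and has no consistent continuation in which a faulty round occurs before the next pause.

\begin{lemma}
\label{lem:sound}
Let $\eps\le10^{-6}/R$, and fix a strategy that wins $\Fix(-\eps W,l)$. It has a clean history. After this history, as long as \ptwo{} issues only steps and no challenges, every announced bit is the true content of the addressed cell. In particular, \pone{} wins $\mach$.
\end{lemma}

\begin{proof}
\emph{Existence of a clean history.} Suppose a register is read far from what was last written. By Lemma~\ref{lem:tests}, \ptwo{} has a challenge for which both candidate lives have score at most $-\delta r/(3R)$. We claim that the selected life satisfies
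\[
\sigma_i\le-\delta i/27\qquad\text{for all }1\le i\le l .
\]
By~\eqref{eq:life}, the stronger bound $\sigma_i\le-\delta i/6$ holds for $i\le r$ and for $i=2r$. It holds between $r$ and $2r$ because $\sigma_i$ is affine there. If $\varsigma=1$, it persists for $i>2r$. If $\varsigma=0$, then $l=9r$, and for $2r<i\le l$ we have $\sigma_i\le-\delta r/3\le-\delta i/27$. This proves the claim. As $\eps W\le5\cdot10^{-6}<\delta/27$, the first position of the selected life is not $(-\eps W,l)$-good.

Positions in the sink are not good either. If no history were clean, then from every restart \ptwo{} could force either the sink, or a position that is not good followed by another restart. The strategy would then lose $\Fix(-\eps W,l)$.

\emph{Correctness of the announcements.} Start from a clean history. The \emph{error} of a layer is its difference over $\mathbb{F}_2$ from the encoding of the true memory, and its size is its number of non-zero entries. We prove by induction on the number of steps that all announcements are true and that all errors in the arrays last written have size at most $4\delta r$. This holds after round $0$.

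Consider a further step. The round is not faulty, so the errors in the arrays read have size at most $5\delta r$. In the addressed layer, each row of the error lies in $C$. Each non-zero row has at least $u/10$ non-zero entries, so there are at most $50\delta u<u/10$ such rows. Column $\beta$ of the error also lies in $C$, and it has fewer than $u/10$ non-zero entries. It is therefore zero, and the announced bit is true. The update adds the same matrix to the array and to the true encoding. So the errors in the arrays written have size at most $5\delta r$.

It remains to improve this bound to $4\delta r$. Let $Z_0$ be the error of any layer just written. Consider the continuation in which \ptwo{} issues a row check and then a column check of this layer, and let $Z_1$ and $Z_2$ be its errors in these two rounds. The history was clean, so neither round is faulty. Each of them thus changes at most $\delta r$ entries of the layer.

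The matrix $Z_1$ has size at most $6\delta r$ and rows in $C$, so it has at most $60\delta u$ non-zero rows. The matrix $Z_2$ has size at most $7\delta r$ and columns in $C$, so it has at most $70\delta u$ non-zero columns. Hence at most $4200\,\delta^2r$ entries are non-zero in both. Any other non-zero entry of $Z_0$ was changed in one of the two rounds. The size of $Z_0$ is thus at most
\[
4200\,\delta^2r+2\delta r<4\delta r ,
\]
which completes the induction.

After the clean history, sequences of steps therefore follow $\mach$ exactly, whichever options \ptwo{} picks, and they never reach the sink. The options picked by \pone{} form a winning strategy in $\mach$.
\end{proof}

\smallskip\noindent{\bf Lower bounds: summary.}
We use two classical results. For $f(n)=n$ and $f(n)=\log^2n$, every language in $\DTIME(2^{O(f(n))})$ is decided by an alternating Turing machine that uses space $O(f(n))$ and halts on all branches~\cite{CKS}. Also, some language in $\DTIME(2^{3n})$ cannot be decided in time $O(2^n)$~\cite{HS}.

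\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for every fixed $0<\eps\le10^{-6}$, for both $\Dir$ and $\Fix$. Let $a=3$ for asynchronous windows and $a=2$ for synchronous windows.
\begin{enumerate}
\item[(i)] The $\eps$-gap problem is complete for $\DTIME(n^{O(\log n)})$.
\item[(ii)] No deterministic algorithm solves it in time $O(N^{c\,\eps^{-a}\log N})$.
\item[(iii)] There are arbitrarily long inputs on which \pone{} wins for $(0,l)$, but every finite-memory strategy that wins for $(-\eps W,l)$ needs at least $c\,\eps^{-a}\log^2N$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $R=\lfloor10^{-6}/\eps\rfloor$, so that $JR^2=R^a=\Omega(\eps^{-a})$. Since $\Dir$ implies $\Fix$, Lemmas~\ref{lem:complete} and~\ref{lem:sound} reduce the question of who wins $\mach$ to either gap problem, provided that $M\le R^aq^2/4$.

An alternating machine as above, together with an input of length $n$, translates in polynomial time into a bit machine with $O(f(n))$ cells. The cells hold the work tape in binary. The locations hold the control state and the head positions, and accepting locations loop.

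(i) For $f(n)=\log^2n$ we can take $q=O(\log n)$. The reduction is then polynomial by~\eqref{eq:size}. Theorem~\ref{thm:upper} gives the upper bound.

(ii) Fix, independently of $\eps$, a language in $\DTIME(2^{3n})$ that cannot be decided in time $O(2^n)$. Its bit machines have at most $K_1n$ cells, for an absolute constant $K_1$. Choose the least admissible $m$ with $R^aq^2/4\ge K_1n$. For large $n$ we have $R^aq^2\le8K_1n$ and $|\mach|\le2^q$. By~\eqref{eq:size}, both the time of the reduction and $N$ are at most $2^{K_2q}=2^{O(\sqrt n)}$, for an absolute constant $K_2$. An algorithm with running time $O(N^{c'R^a\log N})$ would decide the language in time
\[
2^{O(\sqrt n)}+O\big(2^{8c'K_1K_2^2\,n}\big).
\]
This is impossible for $c'=1/(16K_1K_2^2)$.

(iii) Let $M=\lfloor R^aq^2/4\rfloor$. Consider the machine in which \ptwo{} first writes a bit of his choice in each cell. The machine then reads the cells in order, with a single option each time, and finally loops. It never rejects, so \pone{} wins for $(0,l)$. Its size is polynomial in $q$, so $\log N=O(q)$.

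Take a Moore machine that wins for $(-\eps W,l)$, and a clean history for it. Let \ptwo{} write $x\in\{0,1\}^M$ and then continue with steps only. In the reading part, the moves of \ptwo{} do not depend on $x$, and by Lemma~\ref{lem:sound} the announcements spell out $x$. Thus the game state and memory state at the start of that part determine $x$. The Moore machine has at least $2^M/|S|$ states. For large $m$, this is $M-O(q)=\Omega(\eps^{-a}\log^2N)$ bits.
\end{proof}

\begin{remark}
The games above have $N\ge2^q$ and window size $l=O(\eps^{-a}\log N)$. So Theorem~\ref{thm:lower} also holds when $l$ is written in unary, and for fixed $\eps$ it holds for windows of logarithmic size.
\end{remark}

\section{Discussion}

\noindent{\bf Conclusion.}
Tolerating an error of a fixed fraction of the largest weight brings multi-dimension fixed window games from exponential to quasi-polynomial time and memory size, with no change to the deadline. For each fixed $\eps\le10^{-6}$, the time complexity of the asynchronous gap problem is $N^{\Theta(\eps^{-3}\log N)}$, unconditionally. Synchronous windows admit the same kind of approximation, and for small enough $\eps$ they are provably easier.

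\smallskip\noindent{\bf Future work.}
Two quantitative gaps remain. The synchronous exponent is known only up to a factor $\log(1/\eps)$. For fixed small $\eps$, the number of memory bits lies between $\log^2N$ and $\log^5N$ in order of magnitude. Our lower bounds also need many dimensions and a real opponent. The optimal dependence on $\eps$ for a fixed number of dimensions, and the complexity of the gap problem in one-player games, are not settled here.

\begin{thebibliography}{99}

\bibitem{AIM} S.~Aaronson, R.~Impagliazzo, D.~Moshkovitz. AM with multiple Merlins. In \emph{Proc. CCC}, 2014.

\bibitem{AIK} A.~Adachi, S.~Iwata, T.~Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. \emph{J. ACM} 31(2), 1984.

\bibitem{ABI} N.~Alon, L.~Babai, A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7(4), 1986.

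\bibitem{BCEG} A.~Bagchi, A.~Chaudhary, D.~Eppstein, M.~T. Goodrich. Deterministic sampling and range counting in geometric data streams. \emph{ACM Trans. Algorithms} 3(2), 2007.

\bibitem{BY} O.~Ben-Eliezer, E.~Yogev. The adversarial robustness of sampling. In \emph{Proc. PODS}, 2020. arXiv:1906.11327.

\bibitem{BS} E.~Ben-Sasson, M.~Sudan. Robust locally testable codes and products of codes. \emph{Random Struct. Algorithms} 28(4), 2006.

\bibitem{Ber} B.~Berger. The fourth moment method. \emph{SIAM J. Comput.} 26(4), 1997.

\bibitem{BC} M.~Boja\'nczyk, W.~Czerwi\'nski. \emph{An Automata Toolbox}. Lecture notes, University of Warsaw, 2018.

\bibitem{BKW} M.~Braverman, Y.~K. Ko, O.~Weinstein. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the exponential time hypothesis. In \emph{Proc. SODA}, 2015.

\bibitem{BDOR} T.~Brihaye, F.~Delgrange, Y.~Oualhadj, M.~Randour. Life is random, time is not: Markov decision processes with window objectives. arXiv:1901.03571, 2019.

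\bibitem{BHR} V.~Bruy\`ere, Q.~Hautem, J.-F. Raskin. On the complexity of heterogeneous multidimensional quantitative games. arXiv:1511.08334, 2015.

\bibitem{CJKLS} C.~S. Calude, S.~Jain, B.~Khoussainov, W.~Li, F.~Stephan. Deciding parity games in quasipolynomial time. In \emph{Proc. STOC}, 2017.

\bibitem{CKS} A.~K. Chandra, D.~C. Kozen, L.~J. Stockmeyer. Alternation. \emph{J. ACM} 28(1), 1981.

\bibitem{CDRR} K.~Chatterjee, L.~Doyen, M.~Randour, J.-F. Raskin. Looking at mean-payoff and total-payoff through windows. \emph{Inf. Comput.} 242, 2015. arXiv:1302.4248.

\bibitem{CV} K.~Chatterjee, Y.~Velner. Hyperplane separation technique for multidimensional mean-payoff games. In \emph{Proc. CONCUR}, 2013. arXiv:1210.3141.

\bibitem{DGIM} M.~Datar, A.~Gionis, P.~Indyk, R.~Motwani. Maintaining stream statistics over sliding windows. \emph{SIAM J. Comput.} 31(6), 2002.

\bibitem{DGG} L.~Doyen, P.~Gaba, S.~Guha. Stochastic window mean-payoff games. arXiv:2304.11563, 2023.

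\bibitem{EM} A.~Ehrenfeucht, J.~Mycielski. Positional strategies for mean payoff games. \emph{Int. J. Game Theory} 8(2), 1979.

\bibitem{FS} Y.~Freund, R.~E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games Econ. Behav.} 29, 1999.

\bibitem{Gol} N.~Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136, 2026.

\bibitem{HS} J.~Hartmanis, R.~E. Stearns. On the computational complexity of algorithms. \emph{Trans. Amer. Math. Soc.} 117, 1965.

\bibitem{HPR} P.~Hunter, G.~A. P\'erez, J.-F. Raskin. Looking at mean-payoff through foggy windows. arXiv:1504.02947, 2015.

\bibitem{LMM} R.~J. Lipton, E.~Markakis, A.~Mehta. Playing large games using simple strategies. In \emph{Proc. EC}, 2003.

\bibitem{Rub} A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{Proc. FOCS}, 2016. arXiv:1606.04550.

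\end{thebibliography}

\end{document}
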